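# Counting the Submatrices of a GOE Matrix with Prescribed Rare Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the principal $k\times k$ submatrices of an $n\times n$ GOE matrix, $k/n\to\gamma\in(0,1)$, whose spectrum lies within $e^{-n^{1/4}}$ of a prescribed set of exponentially small probability. If all points of the set are at Euclidean distance $o(1)$ from the classical eigenvalue locations, we prove that the count is, to leading exponential order, at least what independent matrices would give for that set. We deduce sharp asymptotics for the largest principal minor, the largest least singular value and the worst error in the semicircle law, as well as the threshold for the appearance of $\beta$-ensemble spectra. A non-sharp bound is proved for arbitrary sets and for sub-Gaussian Wigner matrices with a Gaussian component.

## 1 Introduction

A Wigner matrix is a real symmetric $n\times n$ matrix $W$ whose entries on and above the diagonal are independent and centered. We assume that the off-diagonal entries have one law, of variance $1$, and the diagonal entries another, of variance $2$. Neither law depends on $n$. Gaussian entries give the Gaussian Orthogonal Ensemble (GOE). The empirical spectral distribution of $n^{-1/2}W$ converges to the semicircle law
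$$\mu(dx)=\frac1{2\pi}\sqrt{4-x^2}\,\mathbf 1_{[-2,2]}(x)\,dx .$$
Under moment assumptions, smooth linear eigenvalue statistics have Gaussian fluctuations, see [1], [18].

Borodin [3] found that the spectra of finitely many overlapping principal submatrices fluctuate as a family of correlated Gaussian Free Fields. Li, Reed and Soshnikov [17] extended this from polynomials to smooth test functions, by diagonalizing a bilinear form attached to two submatrices. For related models see [12], [21]. In these theorems the correlation of the $j$-th Chebyshev modes of two submatrices decays exponentially in $j$. This suggests that the dependence between submatrices is a purely macroscopic effect.

A single matrix, however, has exponentially many principal submatrices, and much less is known about them collectively. Most of those of a given large size have nearly the same spectral distribution [7]. Their largest eigenvalue is studied in [6], [14], [11]. The result closest in spirit to ours is due to Shmalo [23], see also [26]. He showed that the smallest singular value among the square row submatrices of a tall Gaussian matrix has the exponential order predicted by independence. Each of these works treats one particular statistic.

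The goal of this paper is a principle that covers a whole class of spectral events. We show that the submatrices of proportional size of a GOE matrix realize rare events as if they were independent, as in Derrida's Random Energy Model [10]. The event must keep the spectrum within Euclidean distance $o(1)$ of the classical locations, and it is resolved up to an error $e^{-n^{1/4}}$. No other regularity is required.

The results are formulated in Section 2. Theorems 2.1 and 2.2 are proved in Sections 3 and 4, and their applications in Section 5. The quoted results and an energy estimate are in the Appendices.

## 2 Statement of Main Results

Throughout, $k/n\to\gamma\in(0,1)$, and $B,B'$ denote $k$-element subsets of $\{1,\dots,n\}$. There are $e^{H(\gamma)n+o(n)}$ such sets, where
$$H(\gamma)=-\gamma\log\gamma-(1-\gamma)\log(1-\gamma).$$
We write w.h.p. for "with probability tending to $1$".

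Let $W(B)$ be the principal submatrix indexed by $B$, and let $\lambda(B)\in\mathbb R^k$ be the increasingly ordered spectrum of $k^{-1/2}W(B)$. For $\beta>0$, let $\mathbb P_\beta$ be the law on ordered vectors with density proportional to
$$\prod_{a<b}|\lambda_a-\lambda_b|^\beta\exp\Big(-\frac{\beta k}4\sum_a\lambda_a^2\Big).\tag{2.1}$$
For the GOE each $\lambda(B)$ has law $\mathbb P_1$. Define the classical locations by $\mu([-2,\bar\lambda_a])=a/k$, $\bar\lambda_a\in[-2,2]$, and put
$$d(\lambda)=\Big(\sum_a(\lambda_a-\bar\lambda_a)^2\Big)^{1/2}.$$
A sequence of Borel sets $A_n$ of ordered vectors is called *neutral* if $\sup_{\lambda\in A_n}d(\lambda)\to0$. Finally, let
$$A^+=\{\lambda:\operatorname{dist}(\lambda,A)\le e^{-n^{1/4}}\},\qquad \mathcal N(A)=\#\{B:\lambda(B)\in A\}.$$

We begin with the Gaussian case.

**Theorem 2.1.** *Let $W$ be a GOE matrix. Let $A_n$ be neutral, with $\mathbb P_1(A_n)\ge e^{-Ln}$ for large $n$, where $0<L<H(\gamma)$. Then for every $\delta>0$, w.h.p.*
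$$\mathcal N(A_n^+)\ge e^{(H(\gamma)-L-\delta)n}.$$

Markov's inequality gives the matching upper bound. Indeed, suppose that $A_n$ is neutral and that $\mathbb P_1(A_n)$ and $\mathbb P_1(A_n^+)$ both equal $e^{-Ln+o(n)}$. If $L<H(\gamma)$, then
$$n^{-1}\log\mathcal N(A_n^+)\to H(\gamma)-L\quad\text{in probability}.$$
If $L>H(\gamma)$, then $\mathcal N(A_n^+)=0$ w.h.p.

At the price of a constant, we can drop both neutrality and the enlargement, and allow non-Gaussian entries.

**Theorem 2.2.** *Fix $\tau>0$ and let $W=e^{-\tau/2}W'+(1-e^{-\tau})^{1/2}W''$. Here $W'$ is a Wigner matrix with sub-Gaussian entries and $W''$ is an independent GOE matrix. There is $C_0=C_0(\gamma,\tau)$ with the following property. If $A_n$ are arbitrary Borel sets with $\mathbb P_1(A_n)\ge e^{-Ln}$ and $0<L\le H(\gamma)/(2C_0)$, then w.h.p. $\mathcal N(A_n)\ge e^{(H(\gamma)-C_0L)n}$.*

Our first application concerns the microscopic structure of the entire spectrum. Put
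$$\phi(\beta)=\tfrac\beta2\log\tfrac\beta2-\log\Gamma\big(1+\tfrac\beta2\big),\qquad I(\beta)=\phi(1)-\phi(\beta)+(\beta-1)\phi'(\beta).$$

**Theorem 2.3.** *Let $W$ be a GOE matrix and $\beta>0$.*

1. *If $\gamma I(\beta)<H(\gamma)$, then for any Borel sets with $\liminf\mathbb P_\beta(A_n)>0$ and any $\delta>0$, w.h.p. $\mathcal N(A_n^+)\ge e^{(H(\gamma)-\gamma I(\beta)-\delta)n}$.*
2. *If $\gamma I(\beta)>H(\gamma)$, there are sets with $\mathbb P_\beta(A_n)\to1$ such that w.h.p. $\mathcal N(A_n^+)=0$.*

For the GUE, $I(2)=\frac12(\gamma_{\rm Euler}-\log\frac\pi2)=0.0628\ldots$, and the critical $\gamma$ lies between $0.988$ and $0.989$. Thus, take any property that the GUE spectrum has w.h.p. Deleting a suitable $1.2\%$ of the rows and columns of a GOE matrix leaves a real symmetric matrix whose spectrum has that property, up to an error $e^{-n^{1/4}}$. With $1.1\%$ this fails for some property.

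**Theorem 2.4.** *Let $W$ be a GOE matrix and let $\Delta_B(E)=\#\{a:\lambda_a(B)\le E\}-k\mu((-\infty,E])$. Then, in probability,*
$$\max_B\|W(B)^{-1}\|^{-1}\to2\sqrt{H(\gamma)/\gamma},\tag{2.2}$$
$$\frac1{\sqrt{n\log n}}\max_B\sup_E|\Delta_B(E)|\to\frac{\sqrt{H(\gamma)}}\pi,\tag{2.3}$$
$$\frac1{\sqrt{n\log n}}\max_B\log\frac{|\det W(B)|}{\sqrt{k!}}\to\sqrt{H(\gamma)}.\tag{2.4}$$

For comparison, a single submatrix has least singular value of order $n^{-1/2}$, and $\sup_E|\Delta_B(E)|$ is of logarithmic size (see [5] for sharp results).

**Remark 2.5.** For the GOE, $d(\lambda(B))=n^{-1/2+o(1)}$ at most for a typical $B$, and $\max_Bd(\lambda(B))=O(1)$ w.h.p. (Appendix 1). So neutrality excludes only deviations of the largest possible order. It cannot be omitted. For $\gamma=1/2$, the event $\operatorname{Tr}W(B)\ge n$ has $L=1/2<\log2$, whereas $\max_B\operatorname{Tr}W(B)\sim n/\sqrt\pi$. We do not prove the sharp Theorem 2.1 for non-Gaussian entries.

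The main random matrix input is a uniform bound on the bilinear form of [17]. For symmetric matrices write $V\cdot V'=\operatorname{Tr}VV'$. We denote the Hilbert–Schmidt norm by $|V|$ and the operator norm by $\|V\|$. Vectors are identified with diagonal matrices, and matrices indexed by $B$ are extended by zero. We call $B$ and $B'$ *$\rho$-separated* if $|B\setminus B'|\ge\rho n$.

Let $u_a$ be the ordered eigenvectors of $W(B)$. A symmetric matrix indexed by $B$ that commutes with $W(B)$ has the form $V=\sum_aV_au_au_a^T$. Put
$$[V]_m=\|V\|+k^{-1/2}\sum_{j=1}^m\Big|\sum_{a\in I_j}V_a\Big|,\qquad I_j=\{a:(j-1)k/m<a\le jk/m\}.$$

**Lemma 2.6.** *Let $W$ be a GOE matrix and $\rho,\varepsilon>0$. There are $m$ and $C$ such that, for large $n$, the following holds with probability at least $1-e^{-n}$. For all $\rho$-separated $B,B'$ and all symmetric $V,V'$ indexed by $B,B'$ and commuting with $W(B),W(B')$ respectively,*
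$$|V\cdot V'|\le\big(\varepsilon|V|+C[V]_m\big)|V'|.$$

## 3 Proof of Theorem 2.1

We run the Ornstein–Uhlenbeck process and attach to each $B$ the drift that steers its spectrum into $A_n$. This is Föllmer's drift, see [16]. Lemma 2.6 will show that the drifts of different submatrices are nearly orthogonal, and a supermartingale turns this into a lower bound on $\mathcal N$.

Treating a partition function by stochastic calculus goes back to Comets and Neveu [9]. Absorbing correlations into powers is the idea behind the reverse hypercontractive and reverse Hölder inequalities [2], [8]. The facts (F1)–(F6) used below are listed in Appendix 1.

### 3.1 The Ornstein–Uhlenbeck Process

The matrix $X=W/\sqrt2$ is a standard Gaussian vector for the product $V\cdot V'$. Let $\mathcal W_t$ be a standard Brownian motion in the same space, and let $X_t$ be the stationary solution of
$$dX_t=d\mathcal W_t-\tfrac12X_t\,dt.$$
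Each $X_t(B)$ is a process of the same kind, with semigroup
$$P_s\varphi(X)=\mathbb E\varphi(e^{-s/2}X+\sigma\Xi),\qquad\sigma^2=1-e^{-s},$$
where $\Xi$ is standard Gaussian. Put $\kappa=\sqrt{k/2}$. For a $k\times k$ matrix $X$, let $\lambda(X)$ be the spectrum of $X/\kappa$, and write $d(X)=d(\lambda(X))$. We call a function *spectral* if it depends only on $\lambda(X)$. The semigroup preserves spectral functions, and the gradient of a spectral function at $X$ commutes with $X$.

The first lemma is a simple case of no-gaps delocalization [22].

**Lemma 3.1.** *For $\rho>0$ there is $c_0\in(0,1/2)$ such that, for any fixed compact time interval $J$, w.h.p.*
$$|V\cdot V'|\le(1-2c_0)|V||V'|$$
*for all $t\in J$, all $\rho$-separated $B,B'$, and all symmetric $V,V'$ indexed by $B,B'$ and commuting with $X_t(B),X_t(B')$.*

*Proof.* Let $M_t=X_t/\kappa$. By Gaussian concentration, w.h.p. $\|M_t\|\le C$ on $J$, with $C$ independent of $J$. Also, w.h.p. $\|M_t-M_{t'}\|=o(1)$ uniformly for $|t-t'|\le n^{-4}$.

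Suppose that a unit eigenvector of $M_t(B)$ has norm at most $\delta$ on $B\setminus B'$. Then $|(M_{t'}(B)-E)y|\le C\delta$ for some $t'$ in an $n^{-4}$-net of $J$, some $E$ in a $\delta$-net of $[-C,C]$, and some $y$ in a $\delta$-net of the unit sphere of $\mathbb R^{B\cap B'}$. The last net has at most $(3/\delta)^{k-\rho n}$ points.

For fixed $t',E,y$, the vector $M_{t'}(B)y$ is Gaussian with covariance at least $k^{-1}\mathrm{Id}$. So the inequality has probability at most $(C\delta)^k$. The union over the nets and the pairs has probability $O(C^n\delta^{\rho n})$, which tends to zero for small $\delta$.

Outside this event, write $V\cdot V'=\sum_{a,b}V_aV_b'(u_a^Tu_b')^2$ in the two eigenbases. The matrix $((u_a^Tu'_b)^2)$ has row and column sums at most $1-\delta^2$. Schur's test gives the claim with $2c_0=\delta^2$. ∎

**Lemma 3.2.** *Let $\varphi$ be spectral, with $0\le\varphi\le1$ and $a=\mathbb E\varphi(\Xi)>0$. Let $\bar d=\mathbb Ed(\Xi)$. Then*
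$$P_s\varphi(X)\ge(a/4)^{2+4/s}\exp\big(-k(d(X)+\bar d)^2/s\big).$$

*Proof.* A Gaussian shift and the Cauchy–Schwarz inequality give Wang's Harnack inequality [25],
$$P_s\varphi(X)\ge(P_s\varphi(Y))^2e^{-|X-Y|^2/s}.$$
The set $\{P_s\varphi\ge a/2\}$ has Gaussian measure at least $a/2$. By (F2) it contains a point $Y$ with $d(Y)\le\bar d+(4k^{-1}\log(4/a))^{1/2}$. After a conjugation, $Y$ has the same ordered eigenvectors as $X$. Then $|X-Y|^2\le k(d(X)+\bar d)^2+4\log(4/a)$. ∎

### 3.2 A Supermartingale

Fix $\rho\in(0,1/2)$ and $J=[t_0,t_1]$. Take $c_0$ from Lemma 3.1, and let $p=4/c_0$ and $0<\theta\le c_0/8$.

Suppose that for each $B$ we have continuous processes $F^B>0$ and $G^B\ge0$ such that $F^B$ and $F^BG^B$ are martingales with
$$dF^B=F^Bv^B\cdot d\mathcal W,\qquad d(F^BG^B)=F^BG^B(v^B+w^B)\cdot d\mathcal W.\tag{3.1}$$
Here $v^B_t$ and $w^B_t$ are indexed by $B$ and commute with $X_t(B)$. Suppose also that $r^B\ge0$ are adapted processes, integrable in time, such that for all $\rho$-separated pairs
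$$\frac{16}{c_0}|v^B\cdot v^{B'}|\le\frac\theta8\big(|v^B|^2+|v^{B'}|^2\big)+r^B+r^{B'}.\tag{3.2}$$
Define
$$Y_t^B=(F_t^B)^{1+\theta}(G_t^B)^p\exp\int_{t_0}^tr_s^B\,ds,\qquad Z_t=\sum_BY^B_t.$$

**Proposition 3.3.** *Let $y_n>0$ be deterministic. Suppose that w.h.p. $\max_{B,t}Y_t^B\le y_n$ and $Z_{t_0}\ge y_ne^{3H(\rho)n}$. Then w.h.p. $Z_{t_1}\ge Z_{t_0}/n$.*

*Proof.* We omit the index $B$, and put $z=pw$ and $\xi=(1+\theta)v+z$. Since $p>2$, Itô's formula applies to $F^{1+\theta-p}(FG)^p$ even where $G$ vanishes. It gives $dY=Y(\xi\cdot d\mathcal W+b\,dt)$, where
$$\begin{aligned}2b&=2r+\theta(1+\theta)|v|^2+2\theta\,v\cdot z+(1-1/p)|z|^2\\&\ge2r+\tfrac\theta2|v|^2+(1-\tfrac{c_0}2)|z|^2.\end{aligned}\tag{3.3}$$
We used $2v\cdot z\ge-|v|^2/2-2|z|^2$.

Let $\langle\cdot\rangle$ denote the average over $B$ with weights $Y^B/Z$, and let $\alpha=c_0/8$. Then
$$dZ^{-\alpha}=-\alpha Z^{-\alpha}\Big(\langle\xi\rangle\cdot d\mathcal W+\big(\langle b\rangle-\tfrac{1+\alpha}2|\langle\xi\rangle|^2\big)dt\Big).\tag{3.4}$$
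Stop at the first time when $Z_t\le Z_{t_0}/n$, or one of the two hypotheses fails, or the conclusion of Lemma 3.1 fails. Before this time each weight is at most $ne^{-3H(\rho)n}$. At most $e^{2H(\rho)n}$ sets are not $\rho$-separated from a given $B$, so their total weight is $o(1)$, uniformly in $B$.

Expand $|\langle z\rangle|^2$ and $|\langle v\rangle|^2$ as sums over pairs. For separated pairs use Lemma 3.1 and (3.2). For the others use $2|V\cdot V'|\le|V|^2+|V'|^2$. For large $n$ we obtain
$$|\langle z\rangle|^2\le(1-c_0)\langle|z|^2\rangle,\qquad\frac{16}{c_0}|\langle v\rangle|^2\le\frac\theta2\langle|v|^2\rangle+2\langle r\rangle.$$
Note that $(1+\alpha)^2(1-c_0)\le1-c_0/2$ and $(1+\alpha)^2(1+\theta)^2/\alpha\le16/c_0$. Hence, by (3.3),
$$(1+\alpha)|\langle\xi\rangle|^2\le(1+\alpha)^2|\langle z\rangle|^2+\frac{(1+\alpha)^2(1+\theta)^2}\alpha|\langle v\rangle|^2\le2\langle b\rangle.$$
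By (3.4), the stopped process $(Z_t/Z_{t_0})^{-\alpha}$ is a nonnegative supermartingale. It reaches $n^\alpha$ with probability at most $n^{-\alpha}$. The other reasons for stopping have probability $o(1)$. ∎

The two factors of $Y^B$ have different roles. The factor $F$ will carry the cost $Ln$ of the event, at a power close to $1$. The factor $G$ will restrict to well-behaved paths. That restriction is cheap, so the large power $p$ does no harm.

### 3.3 The Drift of a Neutral Event

Let $A_n$ be as in Theorem 2.1. Fix $T>0$ and put $s_0=e^{-3n^{1/4}}$. For $0\le t\le T$ let $s=T-t+s_0$, and define
$$f_t=\frac{P_s\mathbf 1_{\{\lambda(\cdot)\in A_n\}}}{\mathbb P_1(A_n)},\qquad v_t=\nabla\log f_t .$$
These functions are smooth, and $0<f_t\le e^{Ln}$.

In this subsection $X_t$ is a single stationary $k\times k$ process, and $v_t$ is evaluated at $X_t$. Let $\mathbb Q$ be the law of the process reweighted by $f_T(X_T)$. Under $\mathbb Q$, the matrix $X_t$ has density $f_t$ with respect to the Gaussian measure. By (F3),
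$$\mathbb E_{\mathbb Q}\log f_0(X_0)\le e^{-T}Ln,\qquad\mathbb E_{\mathbb Q}\int_0^T|v_t|^2dt\le2Ln.\tag{3.5}$$

**Proposition 3.4.** *We have $\mathbb Q(\lambda(X_T)\in A_n^+)\to1$. Moreover, for every fixed $m$,*
$$\mathbb E_{\mathbb Q}\int_0^T|v_t|^4dt\le e^{O(n^{1/4})},\qquad\mathbb E_{\mathbb Q}\int_0^T[v_t]_m^2\,dt=o(n).$$

*Proof. Step 1: a representation.* By reversibility, the law of $X_t$ under $\mathbb Q$ is that of
$$X=e^{-s/2}X_*+\sigma\Xi.$$
Here $X_*$ is a standard Gaussian matrix conditioned on $\lambda(X_*)\in A_n$, and $\Xi$ is independent of it. At $t=T$ we have $|X-X_*|=O(k\sqrt{s_0})$ w.h.p. The first claim follows from the Hoffman–Wielandt inequality.

Differentiating the density of $X$ gives
$$v=X-\sigma^{-1}\mathbb E[\Xi\mid X].\tag{3.6}$$
Thus $\mathbb E|v|^4\le Ck^4\sigma^{-4}$, which proves the second claim.

Replace the eigenvalues of $X_*$ by those of an independent standard Gaussian matrix, keeping the Haar distributed eigenvectors. This turns $X$ into a standard Gaussian matrix. Neutrality, the Hoffman–Wielandt inequality and (F2) therefore show that
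$$\text{all moments of }d=d(X)\text{ tend to zero, uniformly in }t.\tag{3.7}$$
We also note that $\int_0^T\sigma^{-2}dt=O(n^{1/4})$.

*Step 2: the operator norm.* Write $v=\sum_av_au_au_a^T$. Regard $f=f_t$ as a symmetric function on $\mathbb R^k$, and let $q$ be the density of the unordered GOE eigenvalues. The randomly labelled vector $\lambda=\lambda(X)$ has density $fq$. So the ratio
$$R_a(y)=(fq)(\lambda+ye_a)/(fq)(\lambda)$$
has mean $1$. Let $h=\sigma k^{-1/6}$, and let $\operatorname{av}_\pm$ denote the average over $y\in\pm[h,2h]$. Put
$$\zeta=\log\Big(1+\sum_{a,\pm}\operatorname{av}_\pm R_a(y)\Big).$$
Then $\mathbb Ee^\zeta=2k+1$, so $\zeta=O(\log k)$ in every $L^r$. Fix $a$, and let $\operatorname{av}$ be the average that corresponds to the sign of $v_a$. By Jensen's inequality, $\operatorname{av}\log R_a(y)\le\zeta$. We now bound the two factors of $R_a$ from below.

The function $\log f_t(X)+|X|^2/(2\sigma^2)$ is convex, because $f_t$ is a mixture of Gaussian functions. Hence
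$$\operatorname{av}\log\frac{f(\lambda+ye_a)}{f(\lambda)}\ge\kappa h|v_a|-\frac{kh^2}{\sigma^2}.\tag{3.8}$$

Next let $\ell(x)=\operatorname{av}\log|x+y|-\log\max(|x|,h/k)$. This function vanishes at infinity. Rescaling to $h=1$ shows that its total variation is $O(\log k)$. By (2.1),
$$\operatorname{av}\log\frac{q(\lambda+ye_a)}{q(\lambda)}\ge\sum_{b\ne a}\ell(\lambda_a-\lambda_b)-\frac k4\operatorname{av}\big((\lambda_a+y)^2-\lambda_a^2\big).$$
By (F4), we may replace the sum by $k\int\ell(\lambda_a-x)\mu(dx)$ at the cost $Ck^{2/3}(1+d)\log k$. Removing the cutoff $h/k$ from this integral costs $O(1)$. What remains is $-k\operatorname{av}(\Psi(\lambda_a+y)-\Psi(\lambda_a))$, with $\Psi$ as in (F4). Since $|\lambda_a|\le2+d$, this is at least $-Ckh(\sqrt h+\sqrt d+d)$.

Combining this with (3.8), we get
$$\|v\|\le C\,\frac{\zeta+k^{2/3}(1+d)\log k}{\sigma k^{1/3}}+C\sqrt k\,\big(k^{-1/12}+\sqrt d+d\big).$$
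By (3.7) it follows that
$$\int_0^T\mathbb E(1+d)^2\|v\|^2dt=O(n^{11/12}\log^2n)+o(n)=o(n).\tag{3.9}$$

*Step 3: the block sums.* Let $g\in C_c^\infty(\mathbb R)$ and $\Phi(X)=k^{-1/2}g(X/\kappa)$. Write $g[x,x']$ for the divided difference of $g$. The differential $D\Phi$ is symmetric, with eigenvalues $\sqrt2\,k^{-1}g[\lambda_a,\lambda_b]$, $a\le b$. So $\Phi$ and $D\Phi$ are bounded in Hilbert–Schmidt norm. By (3.6),
$$v\cdot\Phi=(X\cdot\Phi-\operatorname{div}\Phi)-\sigma^{-1}\mathbb E[\,\Xi\cdot\Phi-\sigma\operatorname{div}\Phi\mid X\,].$$
Gaussian integration by parts in $\Xi$ gives
$$\mathbb E(\Xi\cdot\Phi-\sigma\operatorname{div}\Phi)^2\le\mathbb E|\Phi|^2+\sigma^2\mathbb E|D\Phi|^2\le C_g.$$
For the other term,
$$\sqrt2\,(X\cdot\Phi-\operatorname{div}\Phi)=\sum_a\lambda_ag(\lambda_a)-\frac1k\sum_{a,b}g[\lambda_a,\lambda_b]+O(1).$$
The two sums have bounded partial derivatives. Their difference is $O(1)$ at $\lambda=\bar\lambda$, because $\int xg\,d\mu=\iint g[x,x']\,d\mu\,d\mu$. So this term is $O(1+\sqrt k\,d)$. Therefore $\int_0^T\mathbb E(v\cdot\Phi)^2dt=o(n)$.

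Given $j$ and $\eta>0$, choose $g$ so that $\sum_a(\mathbf 1_{I_j}(a)-g(\bar\lambda_a))^2\le\eta^2k$ for large $k$. Then
$$k^{-1/2}\Big|\sum_{a\in I_j}v_a\Big|\le|v\cdot\Phi|+\eta|v|+C_g\,d\,\|v\|.$$
Square and integrate, apply (3.5) and (3.9), and let $\eta\to0$. ∎

### 3.4 Completion of the Proof

Write $H=H(\gamma)$. We may assume $\delta<(H-L)/2$. The constants are chosen in the following order.

- Take $\rho\in(0,1/2)$ with $3H(\rho)<(H-L)/2$. This fixes $c_0$ and $p$.
- Take $\theta\le c_0/8$ and $T$ with $\theta L+12pe^{-T}L<\delta$.
- Take $m$ from Lemma 2.6 with $\varepsilon=\theta c_0/128$.

Let $\mathcal S$ be the set of $k\times k$ paths such that
$$\lambda(X_T)\in A_n^+,\quad f_0(X_0)\ge\tfrac1{10},\quad\int_0^T[v_t]_m^2dt\le\eta_nn,\quad\int_0^T|v_t|^4dt\le e^{\sqrt n}.$$
Clearly $\mathbb Q(f_0<1/10)\le1/10$. If $\eta_n\to0$ slowly enough, Proposition 3.4 therefore gives $\mathbb Q(\mathcal S)\ge1/2$ for large $n$.

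Run the $n\times n$ process on $J=[-1,T]$, with filtration $\mathcal F_t$, and set $W=\sqrt2X_T$. For $t\ge0$ put
$$F_t^B=f_t(X_t(B))/f_0(X_0(B)),\qquad v_t^B=v_t(X_t(B)).$$
For $t<0$ put $F^B_t=1$ and $v_t^B=0$. Define $G^B_t\in[0,1]$ by
$$F_t^BG_t^B=\mathbb E\big[F_T^B\mathbf 1_{\{X_\cdot(B)\in\mathcal S\}}\mid\mathcal F_t\big].$$

The variable inside this expectation is bounded and depends only on the eigenvalue path of $X_\cdot(B)$. By (F5) it is a function of the initial spectrum and of the Brownian motions $\int u_au_a^T\cdot d\mathcal W$. Itô's representation theorem expresses $F^BG^B$ as a stochastic integral against these Brownian motions. This gives (3.1), with $w^B$ commuting with $X_t(B)$. We set $w^B=0$ after $G^B$ is absorbed at zero.

Call a time $t$ *bad* if the conclusion of Lemma 2.6 fails for $\sqrt2X_t$. By Markov's inequality, w.h.p. the bad times have Lebesgue measure at most $e^{-n/2}$. At any other time, separated pairs satisfy
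$$|v^B\cdot v^{B'}|\le\varepsilon(|v^B|^2+|v^{B'}|^2)+C^2[v^B]_m^2/(2\varepsilon).$$
So (3.2) holds at all times with
$$r^B_t=C'[v^B_t]_m^2+\frac8{c_0}\mathbf 1_{\{t\text{ is bad}\}}|v_t^B|^2 .$$

If $t\ge0$ and $G_t^B>0$, then none of the last three conditions defining $\mathcal S$ has been violated by time $t$. Thus $F_t^B\le10e^{Ln}$. If moreover the bad times have measure at most $e^{-n/2}$, the Cauchy–Schwarz inequality gives $\int_{-1}^tr^B\le C'\eta_nn+1$. Hence w.h.p.
$$\max_{B,t}Y_t^B\le y_n=e^{(1+\theta)Ln+o(n)}.$$

It remains to bound $Z_{-1}$ from below. We have $G_{-1}^B=P_1\varphi(X_{-1}(B))$, where $\varphi(X)=\mathbb E[F_T\mathbf 1_{\mathcal S}\mid X_0=X]$ is spectral and takes values in $[0,1]$. By Jensen's inequality and (3.5),
$$\mathbb E\varphi=\mathbb E_{\mathbb Q}\big[\mathbf 1_{\mathcal S}/f_0\big]\ge\tfrac12\exp(-2\mathbb E_{\mathbb Q}\log_+f_0)\ge\tfrac12\exp(-2e^{-T}Ln-2).$$
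By (F1) and Markov's inequality, w.h.p. at least half of the sets $B$ have $d(X_{-1}(B))=o(1)$. Lemma 3.2 with $s=1$ now gives
$$Z_{-1}\ge\exp\big((H-12pe^{-T}L)n-o(n)\big).$$
For large $n$ this exceeds $y_ne^{3H(\rho)n}$, so Proposition 3.3 applies. Since $Y^B_T=0$ unless $\lambda(B)\in A_n^+$, w.h.p.
$$\mathcal N(A_n^+)\ge Z_T/y_n\ge Z_{-1}/(ny_n)\ge e^{(H-L-\delta)n}.$$
This proves Theorem 2.1, given Lemma 2.6. ∎

### 3.5 The Bilinear Form

We now prove Lemma 2.6. As in proofs of quantum ergodicity, we average over the unitary group generated by the second submatrix. This replaces eigenvector overlaps by a Lipschitz function.

Fix a separated pair. For a matrix or vector $S$ indexed by $B$, let $\widetilde S$ be its restriction to $B\cap B'$, extended by zero to $B'$. Write $k^{-1/2}W(B)=O\Lambda O^T$, where $O$ is Haar distributed on $SO(k)$ and independent of $\Lambda=\lambda(B)$. The columns of $O$ are the $u_a$. For $D\in\mathbb R^k$ put
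$$M_D=(ODO^T)^{\sim}+R,$$
where $R$ contains the entries of $k^{-1/2}W(B')$ outside the common block. Then $R$ is independent of $(O,\Lambda)$, and $M_\Lambda=k^{-1/2}W(B')$.

For $t_*\ge1$ define a seminorm on $\mathbb R^k$ by
$$\Gamma_D(x)=\Big|\frac1{t_*}\int_0^{t_*}e^{itM_D}(OxO^T)^\sim e^{-itM_D}dt\Big|.$$
If $V=OxO^T$ and $V'$ commutes with $M_\Lambda$, then
$$|V\cdot V'|\le\Gamma_\Lambda(x)|V'|.\tag{3.10}$$
We write $[x]_m=[V]_m$. Duhamel's formula gives
$$|\Gamma_D(x)-\Gamma_{D'}(x)|\le t_*\min\big(|D-D'|\,\|x\|,\ \|D-D'\|\,|x|\big).\tag{3.11}$$
From now on $D$ is deterministic and constant on each block $I_j$. We choose it so that $\|D-\bar\lambda\|\le\delta_m$, where $\delta_m\to0$ as $m\to\infty$.

*Step 1: vectors with zero block sums.* We have $\mathbb E\Gamma_D(x)^2=\sum_{a,b}x_ax_b\Theta_{ab}$, where
$$\Theta_{ab}=\frac1{t_*^2}\int_0^{t_*}\!\!\int_0^{t_*}\mathbb E\big|\tilde u_a^Te^{i(t-t')M_D}\tilde u_b\big|^2dt\,dt'.$$
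Permute the columns of $O$ within blocks, changing a sign if necessary. This preserves both $M_D$ and the law of $O$. So for $a\ne b$ the number $\Theta_{ab}\ge0$ depends only on the blocks of $a$ and $b$. If all block sums of $x$ vanish, it follows that $\sum_{a\ne b}x_ax_b\Theta_{ab}\le0$. Hence
$$\mathbb E\Gamma_D(x)^2\le|x|^2\max_a\Theta_{aa}.\tag{3.12}$$

*Step 2: the diagonal terms.* Let $a\in I_j$, $|t|\le t_*$, and $\psi_a(t)=\tilde u_a^Te^{itM_D}\tilde u_a$. This is a $Ct_*$-Lipschitz function of $(O,R)$, so its variance tends to zero by (F2). Its mean does not change if we average over $a\in I_j$. Replacing $D$ by $\Lambda$ changes this averaged mean by at most $t_*\delta_m+o(1)$.

Let $J_j$ be the $j$-th of the $m$ consecutive intervals of $\mu$-measure $1/m$. By the semicircle law, $\sum_{a\in I_j}u_au_a^T$ differs from $\mathbf 1_{J_j}(k^{-1/2}W(B))$ by a matrix of rank $o(k)$, in probability. Consider any subsequence of pairs along which $|B\cap B'|/k\to q$. Necessarily $q\le1-\rho$. By (F6),
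$$\limsup\Big|\mathbb E\psi_a(t)-m\int_{J_j}\!\int e^{ity}\mathcal K_q(x',y)\,\mu(dy)\,\mu(dx')\Big|\le t_*\delta_m .$$
Since $|\mathcal K_q|\le\sum_l(l+1)^2(1-\rho)^{l+1}$, the double integral term is the Fourier transform of a function supported on $[-2,2]$ and bounded by a constant that depends only on $\rho$. Plancherel's theorem gives, uniformly over separated pairs,
$$\limsup_{n\to\infty}\max_a\Theta_{aa}\le C_\rho/t_*+2t_*^2\delta_m^2 .$$
Choose $t_*$ and then $m$ so that the right side is less than $\varepsilon^2$. In particular $t_*\delta_m\le\varepsilon$.

The orthogonal projection of any $x$ onto block-constant vectors has norm at most $C[x]_m$. Also $\Gamma_D(x)\le|x|$ always. Together with (3.12) this gives
$$\mathbb E\Gamma_D(x)\le\varepsilon|x|+C[x]_m\qquad\text{for all }x\in\mathbb R^k.$$

*Step 3: uniformity.* As a function of $(O,R)$, the quantity $\Gamma_D(x)$ is $Ct_*\|x\|$-Lipschitz. Consider the norm $|x|_*=\varepsilon|x|+C'[x]_m$. If $C'$ is large, (F2) gives
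$$\mathbb P(\Gamma_D(x)>|x|_*)\le e^{-6n}.$$
The unit sphere of $|\cdot|_*$ has a $1/2$-net with at most $5^k$ points. So, except with probability $e^{-4n}$, we have $\Gamma_D(x)\le2|x|_*$ for all $x$. By (F2), $d(\Lambda)\le C$ except with probability $e^{-4n}$.

Apply (3.11) to the pairs $(D,\bar\lambda)$ and $(\bar\lambda,\Lambda)$. This gives $\Gamma_\Lambda(x)\le3\varepsilon|x|+C''[x]_m$. The lemma, with $3\varepsilon$ in place of $\varepsilon$, follows from (3.10) and a union bound over at most $4^n$ pairs. ∎

## 4 Proof of Theorem 2.2

Start the Ornstein–Uhlenbeck process at $X_0=W'/\sqrt2$. Then $\sqrt2X_\tau$ has the law of $W$. Take $J=[\tau/2,\tau]$.

Lemma 3.1 holds for this process, with $c_0$ depending also on $\tau$. Indeed, w.h.p. $\|W'\|\le3\sqrt n$ by (F1), so the bounds on norms and increments persist. Given $W'$, the vector $M_t(B)y$ is Gaussian with covariance at least $(1-e^{-\tau/2})k^{-1}\mathrm{Id}$, so the small ball estimate persists too. The proof of Proposition 3.3 used no other property of the process.

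Choose $\rho\in(0,1/2)$ with $3H(\rho)<H(\gamma)/2$. Set $F^B=1$, $v^B=0$, $r^B=0$, and
$$G_t^B=\big(P_{\tau-t}\mathbf 1_{\{\lambda(\cdot)\in A_n\}}\big)(X_t(B)).$$
Then $w^B$ is the gradient of a spectral function, so (3.1) and (3.2) hold. We may take $y_n=1$, and $Z_\tau=\mathcal N(A_n)$.

The matrix $\sqrt2X_{\tau/2}$ is a sub-Gaussian Wigner matrix. By (F1), w.h.p. at least half of the sets $B$ have $d(X_{\tau/2}(B))=o(1)$. Lemma 3.2 gives
$$Z_{\tau/2}\ge\exp\big((H(\gamma)-p(2+8/\tau)L)n-o(n)\big).$$
Proposition 3.3 now proves the theorem with $C_0=p(2+8/\tau)+1$. ∎

## 5 Proofs of Theorems 2.3 and 2.4

By Theorem 2.1 and the union bound, it suffices to estimate probabilities for a single matrix. The lower estimates must be attained on neutral sets. The exponents that appear for gaps and for the counting function are the familiar ones, cf. [24], [20]. We prove them in the range needed here.

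### 5.1 Beta Ensembles

Let $Z_k(\beta)$ be the integral of (2.1) over $\mathbb R^k$. Mehta's formula [1, Section 2.5] states that
$$Z_k(\beta)=(2\pi)^{k/2}\Big(\frac{\beta k}2\Big)^{-k/2-\beta k(k-1)/4}\prod_{j=1}^k\frac{\Gamma(1+j\beta/2)}{\Gamma(1+\beta/2)}.\tag{5.1}$$
By Stirling's formula,
$$\log Z_k(\beta)=\alpha_k+\beta\alpha'_k+k\phi(\beta)+O(\log k),$$
with $\alpha_k,\alpha_k'$ independent of $\beta$. Write (2.1) as $e^{\beta\mathcal E(\lambda)}$. For small $|t|$,
$$k^{-1}\log\mathbb E_\beta e^{t(\mathcal E-\alpha_k')}\to\phi(\beta+t)-\phi(\beta).$$
So $(\mathcal E-\alpha'_k)/k\to\phi'(\beta)$ in $\mathbb P_\beta$-probability. Consequently
$$\frac1k\log\frac{d\mathbb P_\beta}{d\mathbb P_1}\to I(\beta)\quad\text{in }\mathbb P_\beta\text{-probability}.\tag{5.2}$$

Given the other points, one unordered point has density proportional to $|Q(x)|^\beta e^{-\beta kx^2/4}$, where $Q$ is a polynomial of degree $k-1$. On a subinterval of $[-3,3]$ of length $1/k$, the Gaussian factor varies by a bounded factor. By Markov's inequality for polynomials, $|Q|$ is at least half of its maximum over that subinterval on a set of length $1/(4k^3)$. So the conditional density is at most $Ck^3$ on $[-3,3]$. With (F1), this shows that w.h.p. under $\mathbb P_\beta$
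$$\min_{a\ne b}|\lambda_a-\lambda_b|\ge k^{-6},\qquad\min_a|\lambda_a|\ge k^{-6}.\tag{5.3}$$

By (F1) there are therefore neutral sets $\mathcal T_n$ with $\mathbb P_\beta(\mathcal T_n)\to1$, on which (5.3) holds and the convergence (5.2) is uniform. If $\liminf\mathbb P_\beta(A_n)>0$, then $\mathbb P_1(A_n\cap\mathcal T_n)\ge e^{-kI(\beta)-o(k)}$. Part 1 follows from Theorem 2.1.

By (5.3), the convergence (5.2) is also uniform on $\mathcal T_n^+$. Hence $\mathbb P_1(\mathcal T_n^+)\le e^{-kI(\beta)+o(k)}$, which gives part 2. Theorem 2.3 is proved. ∎

### 5.2 The Least Singular Value

Fix $x>0$ and let $h=x/\sqrt k$. The condition $\|W(B)^{-1}\|^{-1}>x$ means that $\min_a|\lambda_a(B)|>h$.

Write $\lambda_a=s_ah\sinh t_a$, with $s_a=\pm1$ and $t_a>0$, and map $\lambda_a$ to $\lambda_a'=s_ah\cosh t_a$. This maps $\mathbb R\setminus\{0\}$ increasingly onto $\mathbb R\setminus[-h,h]$. We have
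$$\lambda_a'^2=\lambda_a^2+h^2,\qquad\frac{\lambda_a'-\lambda_b'}{\lambda_a-\lambda_b}=\Big(\tanh\frac{t_a+t_b}2\Big)^{s_as_b},\qquad\frac{d\lambda_a'}{d\lambda_a}=\tanh t_a.$$
Recall that $\log\tanh(t/2)=-2\sum_{j\text{ odd}}e^{-jt}/j$. So the image $A'$ of a set $A$ satisfies
$$\mathbb P_1(A')=e^{-kx^2/4}\,\mathbb E_1[e^{-\mathcal J}\mathbf 1_A],\qquad\mathcal J=\sum_{j\text{ odd}}\frac1j\Big(\sum_as_ae^{-jt_a}\Big)^2+\frac12\sum_a\log\coth t_a .$$
Since $\mathcal J\ge0$, we get $\mathbb P_1(\min_a|\lambda_a|>h)\le e^{-kx^2/4}$.

For the lower bound, take neutral sets $A$ with $\mathbb P_1(A)\to1$ on which (5.3) holds and $K(\lambda)\le k^{1/10}$. Here $K$ is the discrepancy defined in Appendix 1. As a function of $\lambda_a$, the expression $s_ae^{-jt_a}$ is odd and has total variation $4$. So each inner sum in $\mathcal J$ is at most $4k^{1/10}$ in modulus. The terms with $j>k^7$ are negligible by (5.3).

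In the second sum, the $O(k^{3/4})$ points with $|\lambda_a|\le k^{-1/4}$ contribute $O(\log k)$ each. The other points contribute $O(k^{-1/2})$ each. Thus $\mathcal J=o(k)$ on $A$, and $\mathbb P_1(A')=e^{-kx^2/4-o(k)}$.

Finally, $|\lambda'_a-\lambda_a|\le\min(h,h^2/|\lambda_a|)$, so the same splitting shows that $A'$ is neutral. Comparing $\gamma x^2/4$ with $H(\gamma)$ proves (2.2). ∎

### 5.3 The Counting Function and the Determinant

Let $\nu=\sum_a\delta_{\lambda_a}-k\mu$ and $\hat\nu(\xi)=\int e^{-i\xi x}\nu(dx)$. Define
$$\mathcal L(z)=\int\log(z-x)\,\nu(dx),\qquad\mathcal D=\int_0^\infty e^{-\xi/k}|\hat\nu(\xi)|^2\frac{d\xi}\xi .$$

**Lemma 5.1.** *We have $\mathbb E_1e^{\mathcal D/2}\le C^k$. For $\eta=\operatorname{Im}z\ge1/k$,*
$$|\mathcal L'(z)|\le\sqrt{\mathcal D}/\eta,\qquad|\mathcal L''(z)|\le\sqrt{6\mathcal D}/\eta^2.$$

The proof is in Appendix 2.

For $E\in[-2,2]$ and $z=E+i\eta$, put $g=\int(z-x)^{-1}\mu(dx)$ and $y=-\operatorname{Im}g$. Then $z=g+1/g$ and $|g|<1$. The product $\eta y$ increases from $0$ to $1$ with $\eta$, and we fix $\eta$ by
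$$\eta y=k^{-1/2}.$$
Then $\eta\ge k^{-1/2}$, and $\eta\sim k^{-1/2}$ when $E=0$.

With $u=(x-E)/\eta$ we have
$$\arg(z-x)-\pi\mathbf 1_{\{x>E\}}=-\frac u{1+u^2}+O\Big(\frac1{1+u^2}\Big),\qquad\frac\eta{z-x}=-\frac{u+i}{1+u^2}.$$
Integrating against $\nu$ gives
$$\big|\operatorname{Im}\mathcal L(z)-\pi\nu((E,\infty))\big|\le C\big(\eta|\mathcal L'(z)|+\sqrt k\big).\tag{5.4}$$

**Proposition 5.2.** *Fix $x>0$.*

1. *Uniformly for $E\in[-2,2]$ and $\omega=\pm i$, and also for $E=0$ and $\omega=1$,*
$$\mathbb P_1\big(\operatorname{Re}\,\omega\mathcal L(z)\ge x\sqrt{n\log n}\big)\le e^{-x^2n+o(n)}.$$
2. *For $E=0$ and $\omega\in\{1,i\}$, there are neutral sets $A_n$ with $\mathbb P_1(A_n)\ge e^{-x^2n-o(n)}$ on which $\mathcal D\le Ck$ and $\operatorname{Re}\,\omega\mathcal L(z)=(x+o(1))\sqrt{n\log n}$.*

*Proof.* We use the method of characteristics, as in [15]. Let $M_t$, $0\le t\le1$, be a symmetric $k\times k$ Brownian motion with $M_0=0$ such that $\sqrt kM_1$ is a GOE matrix. Put
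$$z_t=1/g+tg,\qquad\eta_t=\operatorname{Im}z_t=\eta+(1-t)y,\qquad R_t=(z_t-M_t)^{-1}.$$
Note that $\int_0^1\eta_t^{-2}dt\le(\eta y)^{-1}=\sqrt k$.

At the point $z_t$, the Stieltjes transform of the semicircle law of variance $t$ equals $g$, and its derivative equals $-g^2/(1-tg^2)$. Let $\mathcal D_t$ be the value of $\mathcal D$ at the spectrum of $M_t/\sqrt t$. Lemma 5.1 and scaling give
$$|\operatorname{Tr}R_t-kg|\le\frac{\sqrt{\mathcal D_t}}{\eta_t},\qquad\Big|\operatorname{Tr}R_t^2-\frac{kg^2}{1-tg^2}\Big|\le\frac{\sqrt{6\mathcal D_t}}{\eta_t^2}.\tag{5.5}$$
Let $\bar{\mathcal D}$ be the average of $\mathcal D_t$ with weight proportional to $\eta_t^{-2}$. By Jensen's inequality, $\mathbb Ee^{\bar{\mathcal D}/2}\le C^k$. So for large $C_1$, the event $\mathcal G=\{\mathcal D_1+\bar{\mathcal D}\le C_1k\}$ fails with probability at most $e^{-(4x^2+1)n}$.

The process $\operatorname{Tr}\log(z_t-M_t)-k(\log z_0+tg^2/2)$ starts at $0$ and ends at $\mathcal L(z)$. Itô's formula gives
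$$\mathcal L(z)=-\int_0^1\operatorname{Tr}(R_t\,dM_t)-\frac1{2k}\int_0^1\big((\operatorname{Tr}R_t-kg)^2+\operatorname{Tr}R_t^2\big)dt.$$
On $\mathcal G$ the last term is $O(\sqrt k)$, by (5.5) and $|\operatorname{Tr}R_t^2|\le k\eta_t^{-2}$.

The martingale $N_t=-\operatorname{Re}\,\omega\int_0^t\operatorname{Tr}(R\,dM)$ has quadratic variation
$$\langle N\rangle_1=\frac1k\int_0^1\big(|R_t|^2+\operatorname{Re}\,\omega^2\operatorname{Tr}R_t^2\big)dt.$$
Since $|R_t|^2=-\operatorname{Im}\operatorname{Tr}R_t/\eta_t$, the bounds (5.5) show that on $\mathcal G$
$$\langle N\rangle_1=\log(1+y/\eta)-\omega^2\log|1-g^2|+O(1).$$
Here $y/\eta=y^2\sqrt k\le\sqrt k$. Thus $\langle N\rangle_1\le\frac12\log n+O(1)$ in all the cases of part 1, with equality when $E=0$. Part 1 follows from the inequality $\mathbb P(N_1\ge a,\ \langle N\rangle_1\le b)\le e^{-a^2/(2b)}$.

For part 2, stop $N$ when $\langle N\rangle$ reaches $\log n$. This does not happen on $\mathcal G$. Let $\vartheta=2x\sqrt{n/\log n}$, and let $\mathbb Q'$ have density $\exp(\vartheta N_1-\vartheta^2\langle N\rangle_1/2)$. This density has second moment at most $e^{4x^2n}$. By the Cauchy–Schwarz inequality, $\mathbb Q'(\mathcal G)\to1$.

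By Girsanov's theorem, $N_1-\vartheta\langle N\rangle_1$ is centered under $\mathbb Q'$, with variance at most $\log n$. So, with $\mathbb Q'$-probability tending to one, $N_1=(x+o(1))\sqrt{n\log n}$ and the density equals $e^{x^2n+o(n)}$.

Girsanov's theorem also shows that, under $\mathbb Q'$, the matrix $M_1$ is a normalized GOE matrix plus a drift of Hilbert–Schmidt norm at most $(2\vartheta/k)\int_0^1|R_t|\,dt$. By (5.5),
$$|R_t|^2\le k/(1-t)+\sqrt{\mathcal D_t}\,\eta_t^{-2}.$$
So on $\mathcal G$ the drift has norm $O(\vartheta/\sqrt k)=o(1)$. Hence $d\to0$ in $\mathbb Q'$-probability. Take for $A_n$ the set of spectra with $d=o(1)$, $\mathcal D\le C_1k$ and $\operatorname{Re}\,\omega\mathcal L(z)=(x+o(1))\sqrt{n\log n}$, where the errors decay slowly enough. Undoing the change of measure proves part 2. ∎

*Proof of (2.3).* By Lemma 5.1, w.h.p. $\mathcal D\le Ck$ for all $B$. The error in (5.4) is then $O(\sqrt k)$. By monotonicity, $\sup_E|\Delta_B(E)|$ is within $O(1)$ of its maximum over a grid of mesh $1/k$ in $[-2,2]$ that contains the endpoints. The upper bound follows from part 1 of Proposition 5.2 with $x^2>H(\gamma)$ and a union bound.

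For the lower bound, apply Theorem 2.1 to the sets of part 2 with $\omega=i$ and $x^2<H(\gamma)$. Passing from $A_n$ to $A_n^+$ changes $\mathcal L(z)$ and $\mathcal L'(z)$ by $o(1)$. So (5.4) gives the claim. ∎

*Proof of (2.4).* Take $E=0$ and $\omega=1$, and let $U$ be the potential in (F4). Since $U(0)=-1/2$,
$$\log\frac{|\det W(B)|}{\sqrt{k!}}=\sum_a\log|\lambda_a(B)|-kU(0)+O(\log k).$$
We have $|\lambda_a|\le|z-\lambda_a|$ and $|U(z)-U(0)|\le\eta$. So the right side is at most $\operatorname{Re}\mathcal L(z)+O(\sqrt k)$. Part 1 of Proposition 5.2 gives the upper bound.

For the lower bound we must keep the eigenvalues away from zero. Take the sets $A_n$ of part 2 with $x^2<H(\gamma)$, and let $\epsilon$ be uniform on $[0,\eta/\log k]$. For $\lambda\in A_n$, Lemma 5.1 gives
$$\sum_a\log|z+\epsilon-\lambda_a|=kU(0)+\operatorname{Re}\mathcal L(z)+O(\sqrt k)$$
and
$$\mathbb E_\epsilon\sum_a\log\frac{|z+\epsilon-\lambda_a|}{|\epsilon-\lambda_a|}\le C\log\log k\sum_a\frac{\eta^2}{\lambda_a^2+\eta^2}\le C\sqrt k\log\log k.$$
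The summands on the left are nonnegative. So for each $\lambda\in A_n$, at least half of the values of $\epsilon$ satisfy
$$\sum_a\log|\lambda_a-\epsilon|\ge kU(0)+(x-o(1))\sqrt{n\log n},\qquad\min_a|\lambda_a-\epsilon|\ge k^{-3}.\tag{5.6}$$
By Fubini's theorem, one value of $\epsilon$ works on a subset of $A_n$ that carries at least half of its probability.

Shift this subset by $-\epsilon$ in every coordinate. It stays neutral, because $\sqrt k\,\epsilon\to0$. The logarithm of the density (2.1) changes by $k\epsilon\sum_a\lambda_a/2-k^2\epsilon^2/4$. This is $o(k)$, because $|\sum_a\lambda_a|\le\sqrt k\,d(\lambda)+O(1)$. The second condition in (5.6) makes the first one stable under the enlargement. Theorem 2.1 completes the proof of Theorem 2.4. ∎

## 6 Appendix 1

We list the results used above. Let $\nu=\sum_a\delta_{\lambda_a}-k\mu$ and $K(\lambda)=\sup_E|\nu((-\infty,E])|$.

**(F1) Rigidity** [13], [4]. Let $\lambda$ be the normalized spectrum of a $k\times k$ sub-Gaussian Wigner matrix, or let it have law $\mathbb P_\beta$ with $\beta>0$. For each $\xi>0$, w.h.p.
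$$|\lambda_a-\bar\lambda_a|\le k^{\xi-2/3}\min(a,k+1-a)^{-1/3}\quad\text{for all }a.$$
In particular, w.h.p. $d(\lambda)\le k^{-1/3}$ and $K(\lambda)\le k^{1/10}$.

**(F2) Concentration** [1, Sections 2.3 and 4.4]. Let $O$ be Haar distributed on $SO(k)$. Let $R$ be an independent family of independent Gaussian variables with variances at most $2/k$. A $1$-Lipschitz function of $(O,R)$ deviates from its mean by more than $x$ with probability at most $2e^{-ckx^2}$.

For the GOE, the Hoffman–Wielandt inequality and Gaussian concentration give
$$\mathbb P_1\big(\pm(d-\mathbb E_1d)>x\big)\le e^{-kx^2/4}.$$
Together with (F1), this shows that all moments of $d$ under $\mathbb P_1$ tend to zero.

**(F3) Entropy.** Let $f$ be a bounded probability density with respect to the standard Gaussian measure, and let $\operatorname{Ent}f=\mathbb Ef\log f$. Then
$$\frac d{ds}\operatorname{Ent}P_sf=-\frac12\mathbb E\big[P_sf\,|\nabla\log P_sf|^2\big],\qquad\operatorname{Ent}P_sf\le e^{-s}\operatorname{Ent}f.$$
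The second statement is the semigroup form of the Gaussian logarithmic Sobolev inequality.

**(F4) The potential and the discrepancy.** The function $U(z)=\int\log|z-x|\,\mu(dx)$ is $1$-Lipschitz in the closed upper half-plane. The function $\Psi(x)=x^2/4-1/2-U(x)$ is nonnegative and vanishes on $[-2,2]$. Outside this interval, $|\Psi'(x)|=\frac12\sqrt{x^2-4}$.

Integration by parts bounds $|\int\varphi\,d\nu|$ by $K(\lambda)$ times the total variation of $\varphi$. Also,
$$K(\lambda)\le Ck^{2/3}(1+d(\lambda)).$$
Indeed, suppose that the counting functions of $\lambda$ and $\bar\lambda$ differ by $j$ at $E$. Then $j$ pairs $\lambda_a,\bar\lambda_a$ lie on opposite sides of $E$. The classical locations are at least $\pi/k$ apart, so $d^2\ge\sum_{i<j}(i\pi/k)^2$.

**(F5) Dyson Brownian motion** [1, Section 4.3, after a time change]. The eigenvalues $x_a$ of the stationary process $X_t(B)$ never collide. They form the pathwise unique strong solution of
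$$dx_a=db_a+\frac12\sum_{j\ne a}\frac{dt}{x_a-x_j}-\frac{x_a}2dt.$$
Here $db_a=u_au_a^T\cdot d\mathcal W$ define independent Brownian motions in the filtration of the full matrix.

**(F6) The diagonalization lemma** [17, Lemma 2.5]. Let $W$ be a GOE matrix and suppose that $|B\cap B'|/k\to q<1$. Let $U_l(2\cos t)=\sin((l+1)t)/\sin t$. For polynomials $\varphi,\psi$,
$$\frac1k\,\mathbb E\Big[\varphi\big(k^{-1/2}W(B)\big)\cdot\psi\big(k^{-1/2}W(B')\big)\Big]\to\iint\varphi(x)\psi(y)\,\mathcal K_q(x,y)\,\mu(dx)\,\mu(dy),$$
where
$$\mathcal K_q(x,y)=\sum_{l\ge0}q^{l+1}U_l(x)U_l(y).$$
In [17] the index sets come from fixed subsets of $\mathbb N$. The form above follows because only cardinalities matter, and changing $o(n)$ indices is a perturbation of rank $o(n)$. For $q=0$ the limit vanishes by the same rank bound. By the Cauchy–Schwarz inequality and the semicircle law, the convergence extends to bounded functions with finitely many discontinuities.

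## 7 Appendix 2

Here we prove Lemma 5.1 by the standard regularization of the logarithmic energy, cf. [19]. For $\operatorname{Re}a>0$,
$$-\log a=\int_0^\infty(e^{-a\xi}-e^{-\xi})\frac{d\xi}\xi.$$
Since $\nu$ has total mass zero, this gives
$$\mathcal D=-\iint\log|x-y+i/k|\,\nu(dx)\,\nu(dy),\qquad\mathcal L(z)=-\int_0^\infty e^{i\xi z}\hat\nu(\xi)\frac{d\xi}\xi.$$
Differentiate the second formula and apply the Cauchy–Schwarz inequality. This gives the bounds on $\mathcal L'$ and $\mathcal L''$.

Next use the first formula, (F4), and $\int U\,d\mu=-1/4$. We obtain
$$\begin{aligned}2\sum_{a<b}\log|\lambda_a-\lambda_b|&\le\sum_{a,b}\log|\lambda_a-\lambda_b+i/k|+k\log k\\&=-\mathcal D+2k\sum_aU(\lambda_a)+\frac{k^2}4+k\log k+O(k).\end{aligned}$$
So for $\beta=1$ the logarithm of (2.1) is at most
$$-\frac{\mathcal D}2-k\sum_a\Psi(\lambda_a)-\frac{3k^2}8+\frac k2\log k+O(k).$$
By (5.1), $\log Z_k(1)=-3k^2/8+\frac k2\log k+O(k)$. Therefore
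$$\mathbb E_1e^{\mathcal D/2}\le\Big(C\int e^{-k\Psi(x)}dx\Big)^k\le(C')^k.\qquad∎$$
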